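\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{Multi-User Dueling Bandits:\\ A Short Proof of the Regret Lower Bound using Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that serves several people from their pairwise comparisons must balance preferences that may conflict. Ahmed and Ghasemi (2026) model this as a dueling bandit in which each user scores the arms against a personal Condorcet winner and the learner maximizes the Nash Social Welfare. Their main theorem is a regret lower bound of $\Omega(T^{2/3}\min(K,D)^{1/3})$ for horizon $T$, $K$ arms, and $D$ users. We give a short, elementary proof of this theorem. It uses two instances that differ in a single comparison, the inequality $z(2-z)\le 1$, and a union bound, and it needs no information theory. The proof gives the stronger bound $T/4$, which is optimal up to the constant. Separately, we show that if the Condorcet winners are revealed to the learner, the original bound still holds, with $D$ in place of $\min(K,D)$.
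\end{abstract}

\section{Introduction}

People often find it easier to compare two options than to rate one, and dueling bandits \citep{yue2012} describe online learning from such comparisons. When each decision affects many people, the learner also needs a rule for weighing their interests. \citet{ahmed2026} propose to score an arm, for each user, by how often it beats that user's Condorcet winner, and to maximize the product of the users' expected scores. Their main result (Theorem 4.1 there) states that for even $K,D\ge4$, every algorithm has expected regret $\Omega(T^{2/3}\min(K,D)^{1/3})$ on some instance in which every user has a Condorcet winner.

Their proof hides one slightly better arm among many. It builds a base instance and $\min(K,D)/2$ perturbations, removes the costly arms from a policy by an exchange argument, and caps the amount of exploration. It then combines the chain rule for relative entropy with the inequalities of Pinsker and Jensen, and ends with two cases for the horizon.

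One observation makes these steps unnecessary: \emph{the scores are discontinuous in the preferences}. If a user's two favorite arms are almost tied, an undetectably small change decides which of them is the Condorcet winner. Every other arm is scored against that winner, so its score can jump from nearly $1$ to $0$.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A Short Proof of the Lower Bound:} We prove from first principles that every algorithm has expected regret at least $T/4$ on one of two explicit instances, for all $K\ge4$, $D\ge2$, and $T\ge1$ (Theorem~\ref{thm:main}). This contains the theorem of \citet{ahmed2026}.
\item \textbf{Known Winners:} Those authors also interpret their bound as a cost that remains once the winners are known. We cover that reading with a second two-instance argument, which gives $\frac1{16}\min\{T,(D-1)^{1/3}T^{2/3}\}$ (Theorem~\ref{thm:known}). This complement is not needed for their theorem as stated.
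\end{itemize}

\section{Related Work}

The only earlier proof of the theorem that we know of is that of \citet{ahmed2026}, to whom the model is also due. We review the arguments closest to theirs and to ours.

\paragraph{Lower Bounds from Costly Exploration}
\citet{alon2015} obtain $T^{2/3}$ lower bounds for feedback graphs from good actions that can be told apart only by playing bad ones. \citet{saha2021} use this design to prove an $\Omega(K^{1/3}T^{2/3})$ bound for dueling bandits with Borda scores. The proof of \citet{ahmed2026} has the same structure, with one user's Condorcet winner as the informative bad arm. Our Theorem~\ref{thm:known} borrows that idea from them, but spreads the perturbation over the users instead of hiding it among the arms.

\paragraph{Lower Bounds from Indistinguishable Instances}
Comparing two nearly indistinguishable instances is Le Cam's method \citep[Chapter~2]{tsybakov2009}, and coupling is a standard way to carry it out. In the fair multi-agent bandits of \citet{hossain2021}, where rewards are observed directly, \citet{zhang2024} prove linear \emph{adversarial} regret using two environments with the same feedback law. \citet{suk2023} prove linear dynamic regret for \emph{non-stationary} dueling bandits, using matrices that, like ours, consist of near ties and certain wins. In matching markets, \citet{liu2020} observe that one agent's small preference gap can cause large regret for another.

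The tools below are therefore standard. What we add is the use of the discontinuity of Condorcet scores, which lets these tools apply to stationary preferences.

\section{Preliminaries}

This section recalls the model of \citet{ahmed2026}.

\subsection{Problem Definition}
There are $K$ arms and $D$ users. An instance is a tensor $\mathcal P\in[0,1]^{D\times K\times K}$ with $\mathcal P_{d,i,j}+\mathcal P_{d,j,i}=1$, whose entry $\mathcal P_{d,i,j}$ is the chance that arm $i$ beats arm $j$ for user $d$. In round $t\in[T]$, a possibly randomized algorithm uses its past observations to choose two policies $\pi_t,\pi_t'$, that is, distributions on $[K]$. It draws $a_t\sim\pi_t$ and $a_t'\sim\pi_t'$ and receives one bit $y_t[d]$ from each user. Given the past and the pair played, these bits are independent, with means $\mathcal P_{d,a_t,a_t'}$.

\subsection{Condorcet Winner}
\begin{assumption}\label{ass:cw}
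Each user $d$ has a Condorcet winner: an arm $a_d^*$ with $\mathcal P_{d,a_d^*,j}>1/2$ for every $j\ne a_d^*$.
\end{assumption}
The winner is necessarily unique. User $d$ gives arm $i$ the score $s_d(i)=2\mathcal P_{d,i,a_d^*}\in[0,1]$.

\subsection{Nash Social Welfare}
A policy $\pi$ gives user $d$ the utility $u_d(\pi)=\sum_i\pi(i)s_d(i)\in[0,1]$, and its Nash Social Welfare is $f(\pi)=\prod_{d=1}^Du_d(\pi)$. The total welfare and the regret of a run are
\[
W=\sum_{t=1}^T\frac{f(\pi_t)+f(\pi_t')}{2},
\qquad
R_T=T\max_\pi f(\pi)-W.
\]
Both lie in $[0,T]$. When instances are indexed by $m$, we write $f_m$, $W_m$, and $\E_m$.

\section{Fair Multi-User Dueling Bandit}

We first prove the lower bound, and then turn to the variant in which the winners are known.

\subsection{Hardness Result}

\begin{theorem}\label{thm:main}
Let $K\ge4$, $D\ge2$, and $T\ge1$. For every algorithm there is an instance satisfying Assumption~\ref{ass:cw} on which
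\[
\E[R_T]\ge T/4.
\]
In particular, $\E[R_T]\ge\frac14T^{2/3}\min(K,D)^{1/3}$ whenever $T\ge\min(K,D)$.
\end{theorem}

This gives the theorem of \citet{ahmed2026} at full strength. Indeed, $R_T\le T$, so a bound $cT^{2/3}\min(K,D)^{1/3}$ can hold only when it is at most $T$. At every such horizon, Theorem~\ref{thm:main} proves it with constant $c/4$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Intuition:}
All users but the first value only arms $1$ and $2$. The first user gives one of these two arms a score of zero. Which one it is depends on whether that user's winner is arm $3$ or arm $4$, and this contest is too close to call in $T$ rounds.

\medskip\noindent
\textbf{Hard Instance Construction:}
Let $\eta=1/(2T+4D)$. Each user has a ranking of the arms. In a duel between distinct arms, the higher-ranked one wins with probability $1$ if the pair is \emph{decisive}, and with probability $(1+\eta)/2$ if the pair is \emph{close}. The top-ranked arm is thus a Condorcet winner. Define instances $\mathcal I^1$ and $\mathcal I^2$ as follows.
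\begin{itemize}
\item User $1$ ranks $3\succ4\succ1\succ2$ in $\mathcal I^1$ and $4\succ3\succ1\succ2$ in $\mathcal I^2$, followed by any remaining arms in numerical order. The pairs $\{3,2\}$ and $\{4,1\}$ are decisive, and all other pairs are close.
\item Every user $d\ge2$ ranks $1\succ2\succ\dots\succ K$ in both instances. The pair $\{1,2\}$ is close, and all other pairs are decisive.
\end{itemize}
The instances differ only in user $1$'s duel between arms $3$ and $4$. The scores are:
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & arm $1$ & arm $2$ & arm $3$ & arm $4$ & other arms\\
\midrule
user $1$ in $\mathcal I^1$ & $1-\eta$ & $0$ & $1$ & $1-\eta$ & $1-\eta$\\
user $1$ in $\mathcal I^2$ & $0$ & $1-\eta$ & $1-\eta$ & $1$ & $1-\eta$\\
users $d\ge2$ & $1$ & $1-\eta$ & $0$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

\noindent
\textbf{Regret Analysis:}
In $\mathcal I^m$, playing arm $m$ has welfare at least $(1-\eta)^D\ge1-D\eta$. However, no policy does well in both instances. Put $z=\pi(1)+\pi(2)$ and keep only the factors of users $1$ and $2$:
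\begin{equation}\label{eq:conflict}
f_1(\pi)+f_2(\pi)\le(1-\pi(2))\,z+(1-\pi(1))\,z=z(2-z)\le1.
\end{equation}

Now run the algorithm on both instances with the same random seed, which also governs the draws of the arms. Generate the feedback in both runs from the same independent uniform variables $U_{t,d}\in[0,1)$, setting $y_t[d]=1$ exactly when $U_{t,d}<\mathcal P_{d,a_t,a_t'}$. The only thresholds that differ between the instances belong to user $1$ and equal $(1\pm\eta)/2$. Hence the runs are identical unless some $U_{t,1}$ falls between these two values, which has probability at most $T\eta$.

When the runs are identical, \eqref{eq:conflict} gives $W_1+W_2\le T$. In any case $W_1+W_2\le2T$. So $\E[W_1+W_2]\le T+T^2\eta$, and
\[
\E_1[R_T]+\E_2[R_T]\ge2T(1-D\eta)-T-T^2\eta=T-T\eta\,(T+2D)=T/2.
\]
One of the two terms is at least $T/4$.
\end{proof}

\noindent\textbf{Regret Bound Gap.}
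Theorem~\ref{thm:main} places the minimax regret under Assumption~\ref{ass:cw} between $T/4$ and $T$. This is consistent with the $\tilde O(T^{2/3})$ upper bounds of \citet{ahmed2026}. Those bounds contain an additive term that grows like $\Delta^{-2}$, where $\Delta=\min_{d,\,i\ne j}|\mathcal P_{d,i,j}-1/2|$, and our instances have $\Delta=1/(4T+8D)$. It follows that no sublinear guarantee can hold uniformly in $\Delta$. The original lower bound also uses a gap that shrinks with the horizon: its instances have $\Delta<1/(2DT^3)$.

\subsection{Hardness with Known Winners}\label{sec:known}

The proof above hides a Condorcet winner. The original rate survives when the winners are revealed, and two instances again suffice.

\begin{theorem}\label{thm:known}
Let $K\ge3$, $D\ge2$, and $T\ge1$. For every algorithm, even one that is told all the Condorcet winners in advance, there is an instance satisfying Assumption~\ref{ass:cw} on which
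\[
\E[R_T]\ge\tfrac1{16}\min\bigl\{T,\ (D-1)^{1/3}T^{2/3}\bigr\}.
\]
\end{theorem}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:known}]
Let $n=D-1$ users have arm $3$ as their winner, and let the last user value only arms $1$ and $2$. The first $n$ users all score one of these two arms about $\epsilon$ lower than the other. Playing the wrong one costs about $n\epsilon$ per round. Finding the right one takes about $1/(n\epsilon^2)$ duels against arm $3$, each at constant cost. Balancing $n\epsilon T$ against $1/(n\epsilon^2)$ gives $n^{1/3}T^{2/3}$. The complete proof is in Appendix~\ref{app:proofs}.
\end{proof}

\section{Conclusion}

The lower bound of \citet{ahmed2026} follows from reversing one nearly tied comparison of one user and coupling the two runs. The same argument shows that the worst-case regret in their model is linear in $T$. With known winners, a second pair of instances gives a bound of order $D^{1/3}T^{2/3}$ for $T\ge D$. We have not determined the optimal joint dependence on $K$ and $D$ in that variant.

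\appendix
\section{Proofs}\label{app:proofs}

Theorem~\ref{thm:main} was proved in full above. Only the complement, Theorem~\ref{thm:known}, remains.

\subsection{Proof for Section~\ref{sec:known}}

Let $\mathbb P_1,\mathbb P_2$ be the laws of the whole run, including the seed, on two instances. We use three standard facts about relative entropy \citep[Chapters~14 and~15]{lattimore2020}.
\begin{itemize}
\item[(a)] Chain rule: $\KL(\mathbb P_1,\mathbb P_2)=\E_1\sum_{t,d}\KL\bigl(\mathrm{Ber}(\mathcal P^1_{d,a_t,a_t'}),\mathrm{Ber}(\mathcal P^2_{d,a_t,a_t'})\bigr)$, where $\mathcal P^1,\mathcal P^2$ are the two tensors.
\item[(b)] For $0<q<1$, $\KL(\mathrm{Ber}(p),\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$. This follows from $\log x\le x-1$.
\item[(c)] Pinsker's inequality: $|\E_1X-\E_2X|\le\sqrt{\KL(\mathbb P_1,\mathbb P_2)/2}$ for every $[0,1]$-valued function $X$ of the run.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
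\textbf{Instances.}
Set
\[
n=D-1,\qquad
\gamma=\tfrac14\min\{1,(n/T)^{1/3}\},\qquad
\epsilon=\frac{2\gamma}{n},\qquad
\eta=\frac{\gamma}{12D},
\]
so that $0<\eta<\epsilon\le1/2$. Close and decisive pairs are defined as before, with this value of $\eta$. For $m\in\{1,2\}$, let $\bar m=3-m$ and define the instance $\mathcal J^m$ as follows.
\begin{itemize}
\item Users $1,\dots,n$ rank arm $3$ first and the other arms in numerical order. Arm $3$ beats arm $\bar m$ with probability $(1+\epsilon)/2$, and all other pairs are close. These users score arm $m$ as $1-\eta$ and arm $\bar m$ as $1-\epsilon$.
\item User $D$ ranks $1\succ2\succ\dots\succ K$. The pair $\{1,2\}$ is close and all others are decisive, so the scores are $(1,1-\eta,0,\dots,0)$.
\end{itemize}
Each user has the same Condorcet winner in both instances, so the algorithm receives the same advance information in both.

\medskip\noindent
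\textbf{Welfare.}
In $\mathcal J^m$, arm $m$ has welfare at least $1-D\eta=1-\gamma/12$. With $L_m=T-\E_m[W_m]$, this gives $\E_m[R_T]\ge L_m-\gamma T/12$. The claimed bound equals $\gamma T/4$, so it suffices to show that $\max(L_1,L_2)\ge\gamma T/3$.

For a policy $\pi$, put $z=\pi(1)+\pi(2)$ and $p=\pi(\bar m)$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
\[
f_m(\pi)\le z(1-\epsilon p)^n\le ze^{-2\gamma p}\le z(1-\gamma p).
\]
Using $1-\gamma p\ge\gamma$ in the second line, we obtain
\begin{align}
1-f_m(\pi)&\ge1-z\ge\pi(3),\label{eq:explore}\\
1-f_m(\pi)&\ge(1-z)(1-\gamma p)+\gamma p\ge\gamma(1-z+p)=\gamma(1-\pi(m)).\label{eq:exploit}
\end{align}
Let $N$ count the rounds in which arm $3$ is played, and let $X=\frac1{2T}\sum_t(\pi_t(1)+\pi_t'(1))\in[0,1]$. Summing \eqref{eq:explore} and \eqref{eq:exploit} over the run, and using $1-\pi(2)\ge\pi(1)$ when $m=2$, gives
\[
\E_1N\le2L_1,\qquad L_1+L_2\ge\gamma T\,(1-\E_1X+\E_2X).
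\]

\noindent
\textbf{Information.}
Suppose that $L_1<\gamma T/3$. The instances differ only for users $1,\dots,n$, and only in duels involving arm $3$. The probabilities concerned lie in $[1/4,3/4]$ and differ by at most $\epsilon/2$. By (a) and (b),
\[
\KL(\mathbb P_1,\mathbb P_2)\le\frac43\,n\epsilon^2\,\E_1N\le\frac{32\gamma^3T}{9n}\le\frac1{18}.
\]
By (c), $\E_1X-\E_2X\le1/6$. Hence $L_1+L_2\ge5\gamma T/6$, and so $L_2\ge\gamma T/2\ge\gamma T/3$.
\end{proof}

\end{document}
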